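# Time-invariant splitting methods attain the optimal linear rate of time-invariant equation solvers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast a splitting method with memory and constant coefficients can solve $0\in Ax+Bx$. Let $B$ range over an admissible class of Lipschitz operators, such as the $\mu$-strongly monotone $L$-Lipschitz operators or the gradients of smooth strongly convex functions. Suppose that a time-invariant linear method solves $Bx=0$ at the worst-case linear rate $\rho<1$. We prove that for each $r\in(\rho,1)$ some time-invariant splitting method with finite memory has rate $r$ for every maximal monotone $A$. Each iteration uses one resolvent and as many evaluations of $B$ as the original method. The general construction is an existence proof. We also give an explicit method with one evaluation of $B$ per iteration, which converges weakly when $B$ is monotone and Lipschitz and a solution exists. For strongly monotone $B$ and large $\kappa=L/\mu$, it lowers the leading term of the complexity from $2\kappa\ln(1/\varepsilon)$ to less than $1.666\,\kappa\ln(1/\varepsilon)$.

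**Keywords:** monotone inclusion, splitting method, multistep method, worst-case rate, quadratic inequality.

## 1. Introduction

Let $A$ be a maximal monotone operator on a real Hilbert space $\mathcal H$, and let $B\colon\mathcal H\to\mathcal H$ be Lipschitz. We study the problem

$$\text{find }x_*\in\mathcal H\text{ such that }0\in Ax_*+Bx_*,\tag{1.1}$$

where $A$ is accessed through its resolvent and $B$ through its values.

For monotone $L$-Lipschitz $B$, Tseng's method [2] evaluates $B$ twice per iteration. The forward-reflected-backward method of Malitsky and Tam [3] evaluates it once and stores the previous value. If $B$ is $\mu$-strongly monotone and $\kappa=L/\mu$, a variant of the latter reduces the error by a factor $\varepsilon$ in about $2\kappa\ln(1/\varepsilon)$ evaluations [4]. Nguyen Van Dung et al. [1] sought a faster method by adding inertia and a third value of $B$:

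$$x_{k+1}=J_{\gamma A}\big[x_k+\alpha(x_k-x_{k-1})-\gamma(c_0Bx_k+c_1Bx_{k-1}+c_2Bx_{k-2})\big],\tag{1.2}$$

with $(c_0,c_1,c_2)=(\frac52,-2,\frac12)$. Sharp step sizes for other particular schemes are studied in [5, 6].

This raises the question of what memory can achieve, and whether $A$ limits it. There is reason to think that it does. For $A=0$ and affine test problems, some two-value methods tolerate steps near $0.6/L$ [7, 8], and [7] leaves the nonlinear case open. For general $A$, no choice of coefficients in (1.2) has an effective step above $1/(2L)$, as we show in Example 1.

We prove that this loss comes only from the way the resolvent is inserted. For every admissible class of operators $B$ (Definition 2.1), the infimum of the linear rates of time-invariant splitting methods for (1.1) equals that of time-invariant linear methods for $Bx=0$ (Theorem 3.4). The only assumption on the equation solver is its true worst-case rate. No Lyapunov function has to be supplied. Our splitting methods may evaluate $B$ outside $\operatorname{dom}A$.

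We then give an explicit method with leading constant $\varphi^{5/2}/2\approx1.665$, where $\varphi$ is the golden ratio (Theorem 3.6). To our knowledge, no earlier splitting method for general $A$ and nonlinear strongly monotone $B$ has a proved constant below $2$. For affine equations, Shugart and Altschuler [9] give the lower bound $3\sqrt3/4\approx1.299$.

The closest earlier results concern convex minimization. Li, Lestas and Nagahara [10] turn an unconstrained method with a given quadratic Lyapunov certificate into a projected method with the same rate bound. Bok and Altschuler [11] extend several optimized methods to composite objectives, and optimal composite methods appear in [12, 13]. Here $A$ need not be a subdifferential and $B$ need not be a gradient.

Our proof uses Gram matrices as in performance estimation [14], exponentially weighted quadratic inequalities as in [15], and the completion of squares from linear-quadratic games [16]. It uses no interpolation conditions. This matters because the pairwise conditions fail to characterize monotone Lipschitz operators [17, Proposition 3].

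## 2. Preliminaries

We write $J_{\gamma A}=(\mathrm{Id}+\gamma A)^{-1}$ and $\mathbf 1=(1,\dots,1)^\top\in\mathbb R^q$. Real matrices act on tuples of vectors of $\mathcal H$, and $B$ acts on tuples componentwise. A real quadratic form is evaluated on vectors by replacing products with inner products. Expansion in an orthonormal basis shows that a quadratic identity or inequality valid for all real arguments also holds for vectors.

**Definition 2.1.** A class $\mathcal B$ of everywhere defined operators on real Hilbert spaces is *admissible* if there are $L,\mu>0$ such that:

1. every member is $L$-Lipschitz, and $\mu\,\mathrm{Id}$ is a member on every space;
2. the direct sum of two members is a member;
3. if $B\in\mathcal B$ acts on $\mathcal H$, $\Theta\colon\mathcal H'\to\mathcal H$ is a linear isometry, $a\in\mathcal H$, $b\in\mathcal H'$ and $t>0$, then $x\mapsto t^{-1}\Theta^*B(a+t\Theta x)+b$ is a member;
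4. a pointwise limit of a sequence of members on $\mathbb R^d$ is a member.

For $0<\mu\le L$, the $\mu$-strongly monotone $L$-Lipschitz operators form an admissible class. So do those among them that are gradients, those that are $1/L$-cocoercive, and those that are affine.

**Definition 2.2.** An *equation method with $q$ calls* is a recursion

$$y_k=Gs_k\in\mathcal H^q,\qquad s_{k+1}=Ms_k+D\,By_k\in\mathcal H^m,$$

with constant real matrices, together with $e\in\mathbb R^m$ such that $Me=e$ and $Ge=\mathbf 1$. It has *rate $\rho$ on $\mathcal B$* if there is a constant $c$ such that

$$\|s_k-ex_*\|\le c\rho^k\|s_0-ex_*\|$$

for all $B\in\mathcal B$, all zeros $x_*$ of $B$, all $s_0$ and all $k$.

The $q$ calls of one iteration are simultaneous. The main case is $q=1$, which includes linear multistep methods with any finite amount of inertia, extrapolation and stored values.

**Definition 2.3.** A *splitting method with $q$ calls* is a recursion

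$$x_k=J_{\gamma A}(p^\top s_k),\qquad y_k=Gs_k+\tau x_k,\qquad s_{k+1}=Ms_k+ax_k+D\,By_k,$$

with constant coefficients and $\gamma>0$, together with $e,f\in\mathbb R^m$ such that

$$p^\top e=1,\quad p^\top f=\gamma,\quad Ge+\tau=\mathbf 1,\quad Gf=0,\quad Me+a=e,\quad Mf-D\mathbf 1=f.$$

These relations make $s_*=ex_*-fBx_*$ a fixed state, with $x_k=x_*$ and $y_k=x_*\mathbf 1$, whenever $x_*$ solves (1.1). The method has *rate $r$ on $\mathcal B$* if there is a constant $c$ such that

$$\|s_k-s_*\|\le cr^k\|s_0-s_*\|$$

for all maximal monotone $A$, all $B\in\mathcal B$, all solutions $x_*$, all $s_0$ and all $k$.

Scheme (1.2) is a splitting method with one call whenever $c_0+c_1+c_2=1$.

## 3. Proposed methods and convergence

Fix an admissible class $\mathcal B$. For $\xi=(x,w)$ put

$$[\xi]=\big(x\mathbf 1,\,-(\mu x+w)\mathbf 1\big).$$

**Algorithm 3.1.** The parameters are $n\ge1$, $\gamma>0$, $\omega\in(0,1)$, $K\in\mathbb R^{2\times q}$ and two linear maps

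$$\ell_1\colon(\mathbb R^{2q})^n\times\mathbb R^q\to\mathbb R^q,\qquad \ell_2\colon(\mathbb R^{2q})^{n+1}\to\mathbb R^q,$$

where $\ell_1$ is invertible in its last argument. The state consists of $\xi_k=(\hat x_k,\hat w_k)\in\mathcal H^2$ and the pairs $(y_j,v_j)\in\mathcal H^q\times\mathcal H^q$ for $k-n\le j<k$. Iterate:

1. Compute $x_k=J_{\gamma A}(\hat x_k+\gamma\hat w_k)$ and $w_k=\hat w_k+(\hat x_k-x_k)/\gamma$. Set
$$\xi_k'=(x_k',w_k')=(1-\omega)\xi_k+\omega(x_k,w_k).$$
2. Let $h_k'=\big((y_j,v_j)-[\xi_k']\big)_{k-n\le j<k}$. Define $y_k$ by $\ell_1(h_k',\,y_k-x_k'\mathbf 1)=0$, and set $v_k=By_k-\mu y_k$.
3. Set $\iota_k=\ell_2\big(h_k',\,(y_k,v_k)-[\xi_k']\big)$ and $\xi_{k+1}=\xi_k'+K\iota_k$.

Two comments are in order.

- The vector $\xi_k$ estimates the pair $\xi_*=(x_*,-Bx_*)$, which lies in the graph of $A$. Step 1 corrects this estimate with the resolvent, and Step 3 corrects it with the new values of $B$.
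- This is a splitting method with $q$ calls. Indeed, suppose that $\xi_k=(x,w)$, all stored pairs equal $[\xi_k]$, $x_k=x$ and $Bx=-w$. Then $y_k=x\mathbf 1$, $\iota_k=0$, and the state is unchanged.

We now derive the parameters from an equation method with rate $\rho<1$ and constant $c$. Fix $r\in(\rho,1)$ and choose $n\ge1$ with $c\rho^{n+1}<r^{n+1}$.

The class $\mathcal B_0=\{B-\mu\,\mathrm{Id}:B\in\mathcal B\}$ has properties 2–4 of Definition 2.1 and contains the zero operator. Its members are $L_0$-Lipschitz with $L_0=L+\mu$. A *sample* of $B_0\in\mathcal B_0$ is a list of pairs $\zeta_j=(\eta_j,\nu_j)\in\mathcal H^q\times\mathcal H^q$ such that, for one base point $x$,

$$\nu_j=B_0(x\mathbf 1+\eta_j)-(B_0x)\mathbf 1\quad\text{for all }j.$$

Take a zero $x_*$ of $B=B_0+\mu\,\mathrm{Id}$ as base point. The errors $\sigma_k=s_k-ex_*$ of the equation method then satisfy

$$\eta_k=G\sigma_k,\qquad \sigma_{k+1}=M_\mu\sigma_k+D\nu_k,\qquad M_\mu=M+\mu DG.\tag{3.1}$$

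The case $B_0=0$ shows that $M_\mu$ has spectral radius at most $\rho$.

The first lemma certifies the rate by a single inequality that is concave in the operator values.

**Lemma 3.1.** *There are a quadratic form $Q(\zeta_0,\dots,\zeta_n)$ and $\delta>0$ such that:*

*(a) $Q\ge\delta\sum_j\|\eta_j\|^2$ on every sample of every $B_0\in\mathcal B_0$;*

*(b) $Q\le-\delta\sum_j|\nu_j|^2$ if all $\eta_j$ vanish;*

*(c) $Q+r^{-2n-2}|\sigma_{n+1}|^2-|\sigma_0|^2\le-\delta|\sigma_0|^2$ for all real data that satisfy (3.1) for $0\le k\le n$.*

*Proof.* List the components of $\zeta_0,\dots,\zeta_n$ as $\eta^i,\nu^i$, where $1\le i\le N=q(n+1)$. Let $\mathcal G$ be the set of Gram matrices of these $2N$ vectors over all samples. By properties 2 and 3, $\mathcal G$ is a convex cone. Let $\mathcal N$ be the cone of positive semidefinite matrices supported on the $\nu$-block.

*Step 1. If vectors $\eta^i,\nu^i\in\mathbb R^d$ have their Gram matrix in $\mathcal G-\mathcal N$, then some $B'\in\mathcal B_0$ on $\mathbb R^d$ satisfies $B'0=0$ and $B'\eta^i=\nu^i$ for all $i$.*

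Write the Gram matrix as $X-Y$ with $X\in\mathcal G$ and $Y\in\mathcal N$. By property 3, we can realize $X$ by vectors $\tilde\eta^i$ and $\tilde\nu^i=B_0\tilde\eta^i$ in some $\mathcal H$, with $B_00=0$. Choose $d^i\in\mathbb R^N$ whose Gram matrix is the $\nu$-block of $Y$.

The vectors $(\eta^i,0)$ and $(\nu^i,d^i)$ of $\mathbb R^{d+N}$ have Gram matrix $X$. Hence there is a linear isometry $\mathbb R^{d+N}\to\mathcal H\oplus\mathbb R^{d+N}$ that sends them to $(\tilde\eta^i,0)$ and $(\tilde\nu^i,0)$. Let $\Theta$ be its restriction to $\mathbb R^d$. Then $\Theta\eta^i=(\tilde\eta^i,0)$ and $\Theta^*(\tilde\nu^i,0)=\nu^i$, so $B'=\Theta^*(B_0\oplus0)\Theta$ works.

*Step 2. The cone $\mathcal G-\mathcal N$ is closed.*

Suppose that $X_l-Y_l$ converges. The $\eta$-blocks of $X_l$ are bounded, so the Lipschitz condition bounds $X_l$. Along a subsequence, $X_l\to X$ and $Y_l\to Y\in\mathcal N$. By Step 1, the columns of $X_l^{1/2}$ form a sample of some $B_l\in\mathcal B_0$ on $\mathbb R^{2N}$ with $B_l0=0$. The Arzelà–Ascoli theorem and property 4 give $X\in\mathcal G$.

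*Step 3. Separation.*

The data in (c) are linear functions of $\pi=(\sigma_0,\nu_0,\dots,\nu_n)$. Define matrices $\Lambda$ and $O=O^\top$ by

$$(\zeta_0,\dots,\zeta_n)=\Lambda\pi,\qquad \pi^\top O\pi=r^{-2n-2}|\sigma_{n+1}|^2-|\sigma_0|^2.$$

We claim that the compact convex set

$$\mathcal K=\{(\Lambda Z\Lambda^\top,\operatorname{tr}(OZ)):Z\succeq0,\ \operatorname{tr}Z=1\}$$

does not meet the closed convex cone $(\mathcal G-\mathcal N)\times[0,\infty)$.

Otherwise, realize the corresponding $Z$ as the Gram matrix of a vector-valued $\pi$ in some $\mathbb R^d$. By Step 1, the resulting sequence (3.1) is a run of the equation method on $\mu\,\mathrm{Id}+B'\in\mathcal B$ with $x_*=0$. Therefore

$$r^{n+1}\|\sigma_0\|\le\|\sigma_{n+1}\|\le c\rho^{n+1}\|\sigma_0\|.$$

This forces $\sigma_0=0$, and then all $\nu_j$ vanish. That contradicts $\operatorname{tr}Z=1$.

Strict separation now gives a form $Q_0$ and $t\ge0$ such that $Q_0$ is nonnegative on $\mathcal G-\mathcal N$ and $Q_0(\Lambda\pi)+t\,\pi^\top O\pi$ is negative definite. After increasing $t$ slightly and rescaling, we may take $t=1$. Nonnegativity on $-\mathcal N$ means that the $\nu$-block of $Q_0$ is negative semidefinite. For small $\delta>0$, the form

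$$Q=Q_0+\delta\sum_j\big((L_0^2+1)|\eta_j|^2-|\nu_j|^2\big)$$

has all three properties. ∎

For a history $h=(\zeta_{-n},\dots,\zeta_{-1})$ and a pair $\zeta=(\eta,\nu)$, let $h^+$ be obtained by appending $\zeta$ and deleting $\zeta_{-n}$.

**Lemma 3.2.** *There are a quadratic form $V$ and linear maps $\ell_1,\ell_2$ as in Algorithm 3.1 such that*

$$Q(h,\zeta)+r^{-2}V(h^+)=V(h)+|\ell_1(h,\eta)|^2-|\ell_2(h,\zeta)|^2.\tag{3.2}$$

*Moreover, $V(h)\ge0$ whenever $h$ is a sample of a member of $\mathcal B_0$.*

*Proof.* On sequences with $\sum_{k\ge0}r^{-2k}|\zeta_k|^2<\infty$, consider the continuous quadratic function

$$\mathcal J(h;\boldsymbol\eta,\boldsymbol\nu)=\sum_{k\ge0}r^{-2k}Q(\zeta_{k-n},\dots,\zeta_k).$$

By Lemma 3.1(a) with $B_0=0$, it is strongly convex in $\boldsymbol\eta$. By (b), it is strongly concave in $\boldsymbol\nu$. The Lax–Milgram theorem, applied to $(\nabla_{\boldsymbol\eta}\mathcal J,-\nabla_{\boldsymbol\nu}\mathcal J)$, gives a unique stationary point $(\boldsymbol\eta^\circ,\boldsymbol\nu^\circ)$. It is a saddle point and depends linearly on $h$. Let $V(h)$ be the saddle value. The same argument applies when $\eta_0$, or both $\eta_0$ and $\nu_0$, are held fixed.

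The left side of (3.2), which we call $\Phi(h,\eta,\nu)$, is the saddle value with $\zeta_0=\zeta$ held fixed. Replacing the remaining $\nu_k$, or the remaining $\eta_k$, by zero gives

$$\Phi(0,\eta,0)\ge\delta|\eta|^2,\qquad \Phi(0,0,\nu)\le-\delta|\nu|^2.$$

We can therefore complete the square first in $\nu$ and then in $\eta$. This produces $-|\ell_2|^2$ and $|\ell_1|^2$, with $\ell_2$ invertible in $\nu$ and $\ell_1$ invertible in $\eta$. The remainder is the stationary value of $\Phi$ in $(\eta,\nu)$, which is $V(h)$. This proves (3.2).

Let $h$ be a sample of $B_0$ with base point $x$, and put $\nu_k=B_0(x\mathbf 1+\eta_k^\circ)-(B_0x)\mathbf 1$. The Lipschitz condition makes this sequence square summable with the weights $r^{-2k}$. The saddle inequality and Lemma 3.1(a) give $V(h)\ge\mathcal J(h;\boldsymbol\eta^\circ,\boldsymbol\nu)\ge0$. ∎

For $\xi=(x,w)\in\mathbb R^2$, let $h_\xi$ be the history whose entries all equal $[\xi]$. Define the linear maps

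$$\lambda_1(\xi)=\ell_1(h_\xi,x\mathbf 1),\qquad \lambda_2(\xi)=\ell_2(h_\xi,[\xi]).$$

The sign of the mixed term in the next lemma is what allows an arbitrary monotone operator to be added.

**Lemma 3.3.** *There are $\alpha_1,\alpha_2,\alpha_3>0$ such that*

$$r^2|\lambda_2(\xi)|^2-|\lambda_1(\xi)|^2=\alpha_1x^2+\alpha_2xw+\alpha_3w^2.\tag{3.3}$$

*Proof.* Define the $\alpha_i$ by (3.3). Consider the two-sided sum

$$\mathcal I=\sum_{k\in\mathbb Z}r^{-2k}Q(\zeta_{k-n},\dots,\zeta_k),$$

subject to $\zeta_k=[\xi]$ for $k<0$ and $\eta_0=x\mathbf 1$. The terms with $k<0$ contribute $Q(h_\xi,[\xi])/(r^{-2}-1)$. By (3.2), the other terms have saddle value $V(h_\xi)+|\lambda_1(\xi)|^2$. Applied to the constant history, (3.2) also gives

$$Q(h_\xi,[\xi])+(r^{-2}-1)V(h_\xi)=|\lambda_1(\xi)|^2-|\lambda_2(\xi)|^2.$$

Hence the saddle value of $\mathcal I$ is

$$I(\xi)=\frac{|\lambda_1(\xi)|^2-r^2|\lambda_2(\xi)|^2}{1-r^2}.$$

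Let $(\boldsymbol\eta^\circ,\boldsymbol\nu^\circ)$ be the saddle point. Then $\mathcal I(\boldsymbol\eta^\circ,\boldsymbol\nu)\le I(\xi)\le\mathcal I(\boldsymbol\eta,\boldsymbol\nu^\circ)$ for all feasible $\boldsymbol\eta,\boldsymbol\nu$. We use three values of $\xi$.

*Case $\xi=(0,1)$.* Here $[\xi]=(0,-\mathbf 1)$. Taking $\boldsymbol\eta=0$ in Lemma 3.1(b) gives $I(\xi)<0$. Thus $\alpha_3>0$.

*Case $\xi=(1,0)$.* Here $[\xi]=(\mathbf 1,-\mu\mathbf 1)$. Set

$$\sigma_k=e\quad(k\le0),\qquad \sigma_{k+1}=M_\mu\sigma_k+D\nu_k^\circ\quad(k\ge0),\qquad \eta_k=G\sigma_k.$$

Since $M_\mu e-\mu D\mathbf 1=e$, the relations (3.1) hold for all $k\in\mathbb Z$. The spectral radius of $M_\mu$ is less than $r$, so $\Sigma=\sum_{k\in\mathbb Z}r^{-2k}|\sigma_k|^2$ is finite and $\boldsymbol\eta$ is feasible. Also $\Sigma>0$, because $e\ne0$.

Apply Lemma 3.1(c) to the window ending at $k$, multiply by $r^{-2k}$ and sum over $k$. The two state terms on the left both sum to $r^{-2n}\Sigma$ and cancel. We obtain

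$$I(\xi)\le\mathcal I(\boldsymbol\eta,\boldsymbol\nu^\circ)\le-\delta r^{-2n}\Sigma<0.$$

Thus $\alpha_1>0$.

*Case $\xi=(1,-\mu)$.* Here $[\xi]=(\mathbf 1,0)$. Taking $\boldsymbol\nu=0$ and using Lemma 3.1(a) with $B_0=0$ gives $I(\xi)>0$. Thus $\mu\alpha_2>\alpha_1+\mu^2\alpha_3>0$. ∎

We can now prove the main result.

**Theorem 3.4.** *Let $\mathcal B$ be admissible. Suppose that an equation method with $q$ calls has rate $\rho<1$ on $\mathcal B$. Then for every $r\in(\rho,1)$ there are parameters for which Algorithm 3.1, with $q$ calls, has rate $r$ on $\mathcal B$. Consequently, for each $q$, splitting methods and equation methods have the same infimum of rates in $(0,1)$, and if one kind has no such rate, neither has the other.*

*Proof.* Take $n,\ell_1,\ell_2$ as above. Define positive definite forms on $\mathbb R^2$ by

$$P=\frac{\alpha_1x^2+\alpha_3w^2}{1-r^2},\qquad H_0=r^2(P+|\lambda_2|^2),\qquad H_1=P+|\lambda_1|^2.$$

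By (3.3), $H_0-H_1=\alpha_2xw$.

Set $\gamma=\sqrt{H_0(0,1)/H_0(1,0)}$. In the coordinates $z=x+\gamma w$ and $t=x-\gamma w$, both forms are diagonal:

$$H_0=\beta_1z^2+\beta_2t^2,\qquad H_1=(\beta_1-\beta_3)z^2+(\beta_2+\beta_3)t^2.$$

Here $\beta_1,\beta_2>0$, and $\beta_3=\alpha_2/(4\gamma)>0$ by Lemma 3.3. Set $\omega=\beta_3/(\beta_2+\beta_3)$.

Finally, let $S$ be the matrix of $P+|\lambda_2|^2$, regard $\lambda_2$ as a $q\times2$ matrix, and set $K=S^{-1}\lambda_2^\top$. Since $S\succeq\lambda_2^\top\lambda_2$, we have $\lambda_2S^{-1}\lambda_2^\top\preceq\mathrm{Id}$. Expanding both sides gives

$$r^{-2}H_0(\theta+K\iota)\le P(\theta)+|\lambda_2(\theta)+\iota|^2\qquad(\theta\in\mathbb R^2,\ \iota\in\mathbb R^q).\tag{3.4}$$

Let $x_*$ solve (1.1), and put

$$\theta_k=\xi_k-\xi_*,\qquad \theta_k'=\xi_k'-\xi_*,\qquad \zeta_j=(\eta_j,\nu_j)=(y_j,v_j)-[\xi_*].$$

Let $h_k=(\zeta_{k-n},\dots,\zeta_{k-1})$. The pairs $\zeta_j$ with $j\ge0$ form a sample of $B-\mu\,\mathrm{Id}$ with base point $x_*$.

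*The backward step.* The three pairs $\theta_k$, $(x_k,w_k)-\xi_*$ and $\theta_k'$ have the same $z$-coordinate, say $Z$. Let their $t$-coordinates be $T$, $T_A$ and $T'=(1-\omega)T+\omega T_A$. Since $w_k\in Ax_k$, monotonicity of $A$ gives $\|T_A\|\le\|Z\|$. By convexity,

$$(\beta_2+\beta_3)\|T'\|^2\le\beta_2\|T\|^2+\beta_3\|Z\|^2.$$

This is the inequality

$$H_1(\theta_k')\le H_0(\theta_k).\tag{3.5}$$

*The forward step.* We have $\zeta_j=(y_j,v_j)-[\xi_k']+[\theta_k']$. Steps 2 and 3 of the algorithm therefore give

$$\ell_1(h_k,\eta_k)=\lambda_1(\theta_k'),\qquad \ell_2(h_k,\zeta_k)=\iota_k+\lambda_2(\theta_k').$$

Since $\theta_{k+1}=\theta_k'+K\iota_k$, inequality (3.4) yields

$$r^{-2}H_0(\theta_{k+1})\le H_1(\theta_k')-\|\ell_1(h_k,\eta_k)\|^2+\|\ell_2(h_k,\zeta_k)\|^2.\tag{3.6}$$

*Conclusion.* Put $E_k=H_0(\theta_k)+V(h_k)$. Add (3.2) to (3.6), and use (3.5) and Lemma 3.1(a). For $k\ge n$ this gives

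$$r^{-2}E_{k+1}+\delta\|\eta_k\|^2\le E_k.$$

For these $k$, Lemma 3.2 gives $V(h_k)\ge0$. Hence $H_0(\theta_k)$ and $\delta\|\eta_k\|^2$ are at most $r^{2(k-n)}E_n$. Also $\|\nu_k\|\le L_0\|\eta_k\|$. These estimates control the whole state for $k\ge2n$.

One iteration fixes $s_*$ and is Lipschitz, with a constant that depends only on the parameters, $\mu$ and $L$. So $\sqrt{E_n}$ and the state errors for $k\le2n$ are bounded by a fixed multiple of $\|s_0-s_*\|$. This proves the rate $r$.

Conversely, setting $A=0$ in a splitting method gives an equation method with matrices $M+ap^\top$, $G+\tau p^\top$, $D$ and the same rate. ∎

Methods with varying coefficients are covered if we count rounds of simultaneous calls.

**Corollary 3.5.** *Let $\mathcal B$ be admissible and $0<\varepsilon<1$. Suppose that the scheme*

$$y_k=y_0-\sum_{j<k}h_{kj}By_j\qquad(1\le k\le N)$$

*satisfies $\|y_N-x_*\|\le\varepsilon\|y_0-x_*\|$ for all $B\in\mathcal B$, all zeros $x_*$ of $B$ and all $y_0$. Then for every $r\in(\varepsilon^{1/N},1)$, some splitting method with $N$ simultaneous calls has rate $r$ on $\mathcal B$.*

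*Proof.* Keep $N$ copies of the scheme, one at each stage $j=0,\dots,N-1$. The copy at stage $j$ stores its $y_0,By_0,\dots,By_{j-1}$. In each iteration, advance every copy by one call, and restart the finished copy at its $y_N$.

This is an equation method with $N$ calls. After its first restart, each copy contracts by $\varepsilon$ every $N$ iterations. The Lipschitz condition bounds the errors before that restart and between restarts. The rate is thus $\varepsilon^{1/N}$, and Theorem 3.4 applies. ∎

The form $Q$ in Lemma 3.1 comes from a separation theorem, so the parameters above are not explicit in general. For monotone Lipschitz operators, an explicit identity of the type (3.2) leads to a short method. Let $\varphi=(1+\sqrt5)/2$.

**Algorithm 3.2.** Let $\gamma>0$ and $y_{-1}=y_0\in\mathcal H$. For $k\ge0$, iterate

$$\begin{aligned}x_{k+1}&=J_{\gamma A}\big(y_k-\gamma By_k-\varphi\gamma(By_k-By_{k-1})\big),\\ y_{k+1}&=y_k+\tfrac2\varphi(x_{k+1}-y_k)+\gamma(By_k-By_{k-1}).\end{aligned}$$

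Each iteration needs one resolvent and one new value of $B$. The method is different from Malitsky's golden ratio algorithm [18].

**Theorem 3.6.** *Let $A$ be maximal monotone, let $B\colon\mathcal H\to\mathcal H$ be monotone and $L$-Lipschitz, and suppose that (1.1) has a solution. Let $\vartheta=\varphi^{3/2}\gamma L<1$. Then $(y_k)$ converges weakly to a solution. If $B$ is $\mu$-strongly monotone, then*

$$\|y_k-x_*\|^2\le\frac{\varphi^2}{1-\vartheta^2}\Big(1+\frac1\Gamma\Big)^{-k}\|y_0-x_*\|^2,\qquad \Gamma=\frac{\varphi}{4\gamma\mu}+\frac1{\varphi(1-\vartheta^2)}.\tag{3.7}$$

*In particular, for $\kappa=L/\mu\to\infty$ and $\vartheta=1-\kappa^{-1/2}$, the error is reduced by a factor $\varepsilon\in(0,1)$ within*

$$\Big(\tfrac12\varphi^{5/2}+O(\kappa^{-1/2})\Big)\,\kappa\,\ln\frac{\varphi\kappa^{1/4}}{\varepsilon}$$

*evaluations of $B$.*

*Proof.* Fix a solution $x_*$. Put $s=1/\varphi=\varphi-1$ and

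$$Y_k=y_k-x_*,\quad p_k=\gamma(By_k-Bx_*),\quad d_k=Y_k-Y_{k-1},\quad g_k=p_k-p_{k-1},$$

$$Z_k=Y_k-p_k-\varphi g_k,\qquad V_k=s\|Y_k\|^2+2s\langle Y_k\mid p_k\rangle-\varphi^2\|p_k\|^2.$$

Let $E_k=\|Z_k\|^2+V_k$. Monotonicity and the bound $\|p_k\|\le\gamma L\|Y_k\|$ give

$$E_k\ge V_k\ge s(1-\vartheta^2)\|Y_k\|^2.\tag{3.8}$$

The vector $Z_k$ is the difference between the argument of the resolvent and $x_*-\gamma Bx_*$. Since $2J_{\gamma A}-\mathrm{Id}$ is nonexpansive, the vector $R_k=2(x_{k+1}-x_*)-Z_k$ satisfies $\|R_k\|\le\|Z_k\|$. The second line of the algorithm gives

$$R_k=Y_k+\varphi d_{k+1}+p_k=Y_{k+1}+p_{k+1}+sd_{k+1}-g_{k+1}.$$

Omit the index $k+1$ from $Y,p,d,g$. Expansion gives

$$\begin{aligned}\|R_k\|^2-\|Z_{k+1}\|^2={}&4\langle Y\mid p\rangle+2s\big(\langle Y\mid d\rangle+\langle p\mid d\rangle+\langle Y\mid g\rangle-\langle d\mid g\rangle\big)\\&-2\varphi^2\langle p\mid g\rangle+s^2\|d\|^2-\varphi\|g\|^2.\end{aligned}$$

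Since $s^2+s=1$ and $\varphi^2+\varphi=\varphi^3$, the right side equals

$$V_{k+1}-V_k+4\langle Y\mid p\rangle+\|d\|^2-\varphi^3\|g\|^2.$$

Therefore

$$E_k-E_{k+1}\ge4\langle Y_{k+1}\mid p_{k+1}\rangle+(1-\vartheta^2)\|d_{k+1}\|^2.\tag{3.9}$$

We also have

$$\|Y_k-p_k\|^2+V_k=\varphi\|Y_k\|^2-2(1-s)\langle Y_k\mid p_k\rangle-\varphi\|p_k\|^2\le\varphi\|Y_k\|^2.\tag{3.10}$$

*Linear rate.* By (3.10), $V_k\ge0$ and the triangle inequality,

$$\sqrt{E_k}\le\varphi^{1/2}\|Y_k\|+\varphi\|g_k\|\le\varphi^{1/2}\|Y_k\|+\varphi^{-1/2}\|d_k\|.$$

Strong monotonicity gives $\langle Y_k\mid p_k\rangle\ge\gamma\mu\|Y_k\|^2$. The Cauchy–Schwarz inequality and (3.9) then yield $E_{k+1}\le\Gamma(E_k-E_{k+1})$. Together with (3.8) and $E_0\le\varphi\|Y_0\|^2$, this proves (3.7).

For $\vartheta=1-\kappa^{-1/2}$, we have $(1-\vartheta^2)^{-1}\le\sqrt\kappa$ and $\Gamma=\varphi^{5/2}\kappa/4+O(\sqrt\kappa)$. This gives the stated number of evaluations.

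*Weak convergence.* By (3.8) and (3.9), $(y_k)$ is bounded, $E_k$ converges, $d_k\to0$ and $\langle Y_k\mid p_k\rangle\to0$. Hence $g_k\to0$ and $x_{k+1}-y_k\to0$. By (3.10), $\|Y_k\|^2-\|p_k\|^2$ converges for every solution $x_*$.

The resolvent step gives

$$\gamma^{-1}(y_k-x_{k+1}-\varphi g_k)+Bx_{k+1}-By_k\in(A+B)x_{k+1},$$

and the left side tends to zero. The operator $A+B$ is maximal monotone, so its graph is sequentially closed in the weak–strong topology [19]. Thus every weak cluster point $x$ of $(y_k)$ is a solution.

Along a subsequence, let $y_k\rightharpoonup x$ and $By_k\rightharpoonup b$. We know that $\langle y_k-x\mid By_k-Bx\rangle\to0$. Passing to the limit in $\langle y_k-y\mid By_k-By\rangle\ge0$ gives $\langle x-y\mid b-By\rangle\ge0$ for every $y$. Since $B$ is maximal monotone, $b=Bx$.

Now let $x$ and $x'$ be two weak cluster points. The sequence

$$\|y_k-x\|^2-\|y_k-x'\|^2-\gamma^2\big(\|By_k-Bx\|^2-\|By_k-Bx'\|^2\big)$$

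converges and is a continuous affine function of $(y_k,By_k)$. Comparing its limits along the two subsequences gives $\|x-x'\|=\gamma\|Bx-Bx'\|$. Since $\gamma L<1$, we conclude that $x=x'$. ∎

We finish with three examples.

**Example 1 (the limit of scheme (1.2)).** Let $0\le\alpha<1$ and $c_0+c_1+c_2=1$. Suppose that (1.2) has bounded trajectories for all linear monotone $A$ and all linear monotone $L$-Lipschitz $B$ on $\mathbb R^2=\mathbb C$. We show that $\gamma/(1-\alpha)\le1/(2L)$.

Take $B=\pm iL$ and define

$$\psi(u)=(1-u)(1-\alpha u)\pm i\gamma L(c_0u+c_1u^2+c_2u^3).$$

If $\operatorname{Re}\psi(u)\le0$ for some $0<|u|<1$, then multiplication by $-\psi(u)/\gamma$ is a monotone operator $A$ for which $x_k=u^{-k}$ is an unbounded trajectory. Hence $\operatorname{Re}\psi\ge0$ on the unit circle, for both signs. That is,

$$\gamma L\,|c_0\sin t+c_1\sin2t+c_2\sin3t|\le(1-\cos t)(1-\alpha-2\alpha\cos t).$$

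Letting $t\to0$ gives $c_0+2c_1+3c_2=0$, so $c_0-c_2=2$. Taking $t=\pi/2$ then gives $2\gamma L\le1-\alpha$.

For $A=0$ and $B=\mu\,\mathrm{Id}$, the scheme has the characteristic root $1-\gamma\mu/(1-\alpha)+O(\mu^2)$. So no such scheme with coefficients independent of $\mu$, including that of [1], has a leading constant below $2$.

**Example 2 (the step size of Algorithm 3.2).** For $A=0$, Algorithm 3.2 becomes

$$y_{k+1}=y_k-h\big(By_k+a(By_k-By_{k-1})\big),\qquad h=2\gamma/\varphi,\quad a=\varphi/2.$$

For $B=iL$, the characteristic roots of this recursion lie in the open unit disc exactly when $h^2L^2<(2a-1)/(a^2(2a+1))$; see [8]. The right side is largest at $a=\varphi/2$, where the condition reads $\vartheta<1$. The range in Theorem 3.6 is therefore sharp.

Simply wrapping this recursion in a resolvent gives (1.2) with $c_0+2c_1+3c_2=1-a\ne0$. By Example 1, for every step size that scheme diverges on some problem. Algorithm 3.2 keeps the full step $h<2\varphi^{-5/2}/L\approx0.6006/L$ for every $A$ and for nonlinear $B$.

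**Example 3 (gradients).** Let $\mathcal B$ consist of the gradients of $\mu$-strongly convex functions with $L$-Lipschitz gradient, where $\mu<L$. The triple momentum method [20] is an equation method with one call and rate $1-\sqrt{\mu/L}$. By Theorem 3.4, every larger rate is attained on $0\in Ax+\nabla f(x)$ for all maximal monotone $A$. No deterministic first-order method has a smaller dimension-free rate, even for $A=0$ [21].

## 4. Conclusions

On every admissible class, time-invariant splitting methods have the same optimal linear rate as time-invariant equation methods. The search for good inertia and memory can therefore be carried out with $A=0$. For strongly monotone Lipschitz operators and one call per iteration, the common leading constant lies between $3\sqrt3/4$, by [9, Theorem 3.1], and $\varphi^{5/2}/2$, by Theorem 3.6. We have not determined its value.

For methods with varying coefficients, Corollary 3.5 preserves the rate per sequential round but uses more calls in each round. Whether the rate per call can also be preserved remains open here, as does the case of adaptive methods.
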